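# When Fair Labels Almost Always Yield Unfair Predictions: A Phase Transition for Introduced Unfairness

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal predictor can score two groups differently even when its training labels do not. We ask how connected a large causal model must be before this becomes likely. For a random model with $n$ variables, mean degree $c$, and a fraction $q$ of the variables used as features, we determine the limiting probability that the labels have zero total variation while the predictions do not. It vanishes up to a critical degree $c_*(q)$, given by an explicit linear differential equation, and is positive beyond it. It equals one when $c\to\infty$ with $c\le\frac12\log n$. The same threshold governs d-connection in random directed acyclic graphs, and all three graphical criteria of Ashurst et al. (2022). The disparity is typically small, but the graph alone gives no nontrivial bound on it.

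## 1 Introduction

Checking that the training labels are fair does not establish that a model will be fair. Ashurst et al. (2022) measure the difference by *introduced total variation* (ITV), and give graphical criteria for when optimal prediction can make it positive. They regard these criteria as easy to satisfy, and study random six-node models that satisfy them.

Real applications involve many more variables, each directly related to only a few others. A sensitive attribute and a label may then be far apart in the causal graph. Distance makes it likely that the labels are fair. Does it protect the predictions as well?

We show that it does so only below a critical connectivity. We define a large random version of the setting of Ashurst et al. (§2), and reduce the question to one about the graph (§3). Our main result gives the exact limiting probability that fair labels yield unfair predictions, and the mean degree at which it becomes positive (§4). This critical degree is below 2 when half of the variables are features. It diverges when either very few or nearly all of them are.

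The labels themselves remain fair until the mean degree reaches $\frac12\log n$. There is therefore a range of densities in which almost every model has fair labels and unfair predictions. Such a range exists even with only about $\sqrt n$ features (§5).

These results concern whether a disparity is present, so we also bound its typical size (§6). We close with related work (§7) and a discussion (§8).

## 2 Setup

We consider a structural causal model (SCM) with $n$ binary variables and a directed acyclic graph $\mathcal G$. Its distribution is specified by the *tables* $P(V=1\mid \mathrm{Pa}^V)$. The variables include a sensitive attribute $A$, a label $Y$, and a set $X$ of features containing neither.

The prediction is $\hat Y=\mathbb E(Y\mid X)$. Losses for which this is optimal are called *P-admissible* (Miller et al. 1993). They include mean squared error and cross-entropy, for which it is the only optimum.

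**Definition 1** (Total variation; Zhang and Bareinboim 2018; Ashurst et al. 2022). The *average total variation* of a variable $Z$ is $\mathrm{ATV}(Z)=\mathbb E(Z\mid A=1)-\mathbb E(Z\mid A=0)$. The *introduced total variation* is $\mathrm{ITV}=|\mathrm{ATV}(\hat Y)|-|\mathrm{ATV}(Y)|$.

Since $\mathrm{ATV}(Z)=\mathrm{Cov}(A,Z)/\mathrm{Var}(A)$, we have

$$\mathrm{ATV}(Y)-\mathrm{ATV}(\hat Y)=\frac{\mathbb E\,\mathrm{Cov}(A,Y\mid X)}{\mathrm{Var}(A)}.\tag{1}$$

Write $\mathrm{An}(X)$ for the set of features and their ancestors.

**Definition 2** (Open path; Verma and Pearl 1988). An interior node of a path is a *collider* if both of its path edges point into it. A path is *open* if its colliders lie in $\mathrm{An}(X)$ and its other interior nodes lie outside $X$. A *trek* is a path without colliders.

Two non-features are d-connected given $X$ exactly when an open path joins them. Otherwise they are independent given $X$. Similarly, nodes joined by no trek are independent.

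A feature is *requisite* if an open path joins it to $Y$. In this language, the criteria in Theorems 1–3 of Ashurst et al. are as follows, where for the third we include all causal paths.

- **(C1)** *ITV under arbitrary loss:* a trek joins $A$ to a requisite feature.
- **(C2)** *ITV under P-admissible loss:* (C1) holds, and an open path joins $A$ to $Y$.
- **(C3)** *Path-specific introduced effects:* some requisite feature is a descendant of $A$.

Each criterion is necessary for the corresponding incentive.

**Definition 3** (Random model). Let $0<c\le n$ and $0<q<1$, and put $p=1-q$. Two of the $n$ nodes are named $A$ and $Y$. The following choices are made independently.

1. Each node receives a uniform *depth* in $[0,1]$.
2. Each pair is joined with probability $c/n$, by an edge directed towards the deeper node.
3. Each node other than $A$ and $Y$ is a feature with probability $q$.
4. Each table entry is uniform on $[0,1]$.

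We use $\Pr$ and $\mathbf E$ for the draw of the model, and $P$ and $\mathbb E$ within a model. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. The quantity of interest is

$$\Pi_n=\Pr\big(\mathrm{ATV}(Y)=0\text{ and }\mathrm{ITV}>0\big).$$

## 3 From Graphs to Disparities

**Example: Two admission tests.** Suppose that two test results are the only features, and that the graph is

$$\text{Gender }(A)\to\text{Test 1}\leftarrow\text{Schooling}\to\text{Test 2}\leftarrow\text{Aptitude}\to Y.$$

The label is independent of gender. Test 1 on its own is useless, and Test 2 on its own gives fair predictions. Given both, the predictor uses Test 1 to correct Test 2 for schooling, and so inherits an effect of gender.

The same mechanism works along a path of any length. This does not follow from the fact that d-connection almost always gives conditional dependence (Meek 1995), because the covariances in (1) could cancel on averaging over $X$. We adapt the parity constructions used in completeness proofs (Geiger and Pearl 1990; Everitt et al. 2021; Ashurst et al. 2022).

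**Proposition 1.** *Fix $\mathcal G$, $A$, $Y$ and $X$, and consider the condition*

$$A\text{ and }Y\text{ are joined by an open path, but by no trek.}\tag{$*$}$$

*For almost every choice of tables, we have $\mathrm{ATV}(Y)=0$ and $\mathrm{ITV}>0$ if and only if $(*)$ holds. If $(*)$ holds, there are also tables with $\mathrm{ITV}$ arbitrarily close to 1.*

*Proof.* Both ATVs are rational functions of the tables on the open cube. They are continuous on the closed cube wherever $0<P(A=1)<1$. For $\hat Y$, this is because each term $P(a,x)P(Y=1,x)/P(x)$ is at most $P(x)$. So an ATV that is nonzero for one choice of tables is nonzero almost everywhere.

If a trek joins $A$ to $Y$, copying a fair coin along it gives $\mathrm{ATV}(Y)=1$. If no open path joins them, (1) gives $\mathrm{ITV}=0$. It remains to assume $(*)$, which forces $\mathrm{ATV}(Y)=0$, and to construct tables with ITV near 1.

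A *leg* of a collider is a directed path from it, possibly trivial, whose last node is its only feature. Choose an open path from $A$ to $Y$ and a leg for each collider, minimising the sum of all their lengths. We claim that the legs are disjoint and meet the path only where they start.

Suppose that the leg of $C$ first returns to the path at $v$. Replace the segment between $C$ and $v$ by this part of the leg. If $v$ is now a collider, give it the rest of the leg. If it is an interior non-collider, it was one before. The new path is open and the sum is smaller, a contradiction. Next, suppose that the leg of $C$ first meets the leg of $C'$ at $v$. Rerouting through $C\dashrightarrow v\dashleftarrow C'$ again reduces the sum. This proves the claim.

The path has $m\ge1$ colliders. These alternate with nodes $S_0,\dots,S_m$ that have no incoming path edge. Take these nodes independent, with $S_0\sim\mathrm{Bern}(\varepsilon^2)$, $S_m\sim\mathrm{Bern}(\varepsilon)$, and the others $\mathrm{Bern}(1/2)$. Let every other node of the path and legs be the sum modulo 2 of its parents in that subgraph. Set all remaining nodes to 0.

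Then $A=S_0$ and $Y=S_m$, and the non-constant features are $S_{i-1}\oplus S_i$ for $1\le i\le m$. Given $(A,Y)$, they are uniform among the vectors of parity $A\oplus Y$. Hence $\hat Y=\mathbb E(Y\mid A\oplus Y)$, which tends to $A\oplus Y$ as $\varepsilon\to0$. In each group, $A\oplus Y=A$ with probability $1-\varepsilon$. So $\mathrm{ITV}\to1$. ∎

In particular, $\Pi_n$ is the probability of $(*)$.

## 4 A Threshold for Introduced Unfairness

In this section $c$ and $q$ are fixed. Put

$$\alpha(s)=\frac{qe^s}{p+qe^s}.$$

**Definition 4** (Critical degree). The *critical degree* $c_*=c_*(q)$ is the first positive zero of the solution of

$$\varphi''=p(p-\alpha)\varphi,\qquad \varphi(0)=1,\quad\varphi'(0)=-p.\tag{2}$$

A zero exists by Sturm comparison, since $p(p-\alpha(s))\to-pq<0$.

**Theorem 1** (Phase transition). *Let $(U,D)$ be the largest solution on $[0,c]$ of*

$$-U'=p(1-e^{-U-D}),\qquad D'=\alpha(1-e^{-U})+pe^{-U}(1-e^{-D}),\tag{3}$$

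*subject to $U(c)=D(0)=0$, $0\le-U'\le p$ and $0\le D'\le\alpha$. Put $\theta(c)=U(0)/(pc)$. Then*

$$\lim_{n\to\infty}\Pi_n=\lim_{n\to\infty}\Pr(A\text{ and }Y\text{ are d-connected given }X)=\theta(c)^2.$$

*Moreover, $\theta(c)>0$ if and only if $c>c_*(q)$, and $\theta(c)\to1$ as $c\to\infty$.*

We identify $\theta$ and locate the threshold here. Appendix A completes the proof.

### 4.1 Open paths in the limiting tree

Give a node of depth $t$ the *height* $s=c(1-t)$. Define a random tree $\mathcal T$ whose root has uniform height in $[0,c]$. Each node has *outer neighbours*, one step further from the root, whose heights form an independent unit-rate Poisson process on $[0,c]$. Edges point towards smaller height. Every node except the root is independently a feature with probability $q$.

We use the local convergence of Erdős–Rényi graphs (van der Hofstad 2024, Chapter 2), with independent depths and feature marks added. For each fixed radius, the neighbourhoods of $A$ and $Y$ are w.h.p. disjoint. As marked directed graphs, they converge jointly in distribution to the root neighbourhoods of two independent copies of $\mathcal T$.

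The expected number of outward paths of length $\ell$ from a node with monotone heights is at most $2c^\ell/\ell!$. So almost surely every node has finitely many ancestors and descendants, and every infinite path has infinitely many colliders.

**Lemma 1.** *The largest solution in Theorem 1 exists, and $\theta(c)$ is the probability that an infinite open path starts at the root of $\mathcal T$.*

*Proof.* Let $v$ be a non-root node, and let $w$ be its neighbour towards the root. Call $v$ an *up-node* if $v\to w$, and a *down-node* otherwise. These are the two states of the Bayes-ball algorithm (Shachter 1998).

All descendants of a down-node lie in its own subtree. The probability $\beta(s)$ that a down-node of height $s$ lies in $\mathrm{An}(X)$ therefore satisfies $1-\beta(s)=p\exp(-\int_0^s\beta)$. This gives $\beta'=\beta(1-\beta)$ and $\beta(0)=q$, so $\beta=\alpha$.

Call an up-node *0-good* if it is not a feature, and a down-node *0-good* if it lies in $\mathrm{An}(X)$. Call $v$ *$r$-good* if some outward open path $w,v,v_1,\dots,v_r$ ends at a 0-good node. Then:

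- an up-node is $(r+1)$-good exactly when it is a non-feature with an $r$-good outer neighbour;
- a down-node is $(r+1)$-good exactly when it is a non-feature with an $r$-good child, or lies in $\mathrm{An}(X)$ and has an $r$-good outer parent.

By induction, $(r+1)$-good nodes are $r$-good. In particular, good down-nodes lie in $\mathrm{An}(X)$.

Let $u_r(s)$ and $d_r(s)$ be the probabilities that an up-node and a down-node of height $s$ are $r$-good. For any pair $(u,d)$, write $U(s)=\int_s^c u$ and $D(s)=\int_0^s d$, and define

$$\Phi(u,d)=\Big(p(1-e^{-U-D}),\ \ \alpha(1-e^{-U})+pe^{-U}(1-e^{-D})\Big).$$

The numbers of $r$-good outer parents and outer children are independent Poisson variables, with means $\int_s^c u_r$ and $\int_0^s d_r$. Splitting on whether a good outer parent exists gives $(u_{r+1},d_{r+1})=\Phi(u_r,d_r)$, starting from $(u_0,d_0)=(p,\alpha)$.

On the box $0\le u\le p$, $0\le d\le\alpha$, we have $pe^{-D}\ge1-\alpha$. Hence

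$$\alpha-p+pe^{-D}\ge q.\tag{4}$$

So both components of $\Phi$ are increasing in $U$ and $D$, and are 1-Lipschitz in $U$. The iterates decrease to a fixed point $(u,d)$, which solves (3). By monotonicity,

$$\text{every pair in the box with }(\tilde u,\tilde d)\le\Phi(\tilde u,\tilde d)\text{ satisfies }(\tilde u,\tilde d)\le(u,d).\tag{5}$$

We call such a pair a *subsolution*. In particular, $(u,d)$ gives the largest solution.

If a neighbour of the root is $r$-good for every $r$, König's lemma gives an infinite open path. Conversely, every non-root node of an infinite open path is 0-good: up-nodes are non-colliders, and each down-node is a collider or an ancestor of the next one. The required probability is therefore $c^{-1}\int_0^c(1-e^{-U-D})=U(0)/(pc)$. ∎

### 4.2 The critical degree

**Lemma 2.** *We have $\theta(c)>0$ if and only if $c>c_*$.*

*Proof.* Equation (2) is equivalent to the linearisation of (3):

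$$-\varphi'=p(\varphi+\psi),\qquad\psi'=\alpha\varphi+p\psi,\qquad\varphi(0)=1,\quad\psi(0)=0.\tag{6}$$

Both functions are positive on $(0,c_*)$, and $\varphi'(c_*)=-p\psi(c_*)<0$.

Suppose that $c\le c_*$ and $U(0)>0$. We have

$$(\varphi D-\psi U)'=\varphi\,(D'-\alpha U-pD)+\psi\,(-U'-pU-pD).$$

By (3), both brackets are nonpositive, and the second is negative near 0. So $\varphi D-\psi U$ is zero at 0 and negative at $c$. But its value at $c$ is $\varphi(c)D(c)\ge0$, a contradiction.

Now suppose that $c>c_*$. Multiply the right sides of the two differential equations in (6) by $\kappa<1$, and call the solution $(\varphi_\kappa,\psi_\kappa)$. Since $\varphi$ changes sign at $c_*$, we may choose $\kappa$ so that $\varphi_\kappa$ has a first zero $c_\kappa<c$.

Let $(\tilde u,\tilde d)$ equal $\varepsilon(-\varphi_\kappa',\psi_\kappa')$ on $[0,c_\kappa]$ and zero elsewhere. On $[0,c_\kappa]$, its integrals are $\varepsilon\varphi_\kappa$ and $\varepsilon\psi_\kappa$. Therefore

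$$\Phi(\tilde u,\tilde d)\ge(1-O(\varepsilon))\,\kappa^{-1}(\tilde u,\tilde d).$$

For small $\varepsilon$ this pair is a subsolution, and (5) gives $U(0)\ge\varepsilon$. ∎

Features block some paths and open others. As a result, the critical degree is not monotone in $q$.

**Proposition 2.** *We have $c_*(1/2)<2$. As $q\to0$, $c_*(q)=\frac12\log(2/q)+o(1)$. As $q\to1$, $c_*(q)\sim\pi/(2\sqrt{1-q})$.*

| $q$ | 0.01 | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| $c_*(q)$ | 2.76 | 1.89 | 1.72 | 1.87 | 2.35 | 4.24 |

*Table 1: Approximate critical degrees, from numerical integration of (2). No proof uses these values.*

Thus at $c=2$, with one edge per variable on average, collecting more features first creates the risk of introduced unfairness and later removes it.

The criteria of Ashurst et al. differ on individual graphs, but they have the same threshold.

**Corollary 1.** *For each of (C1), (C2) and (C3), the probability that it holds tends to zero if $c\le c_*(q)$, and has positive lower limit if $c>c_*(q)$.*

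So for $c\le c_*$, w.h.p. no loss function incentivises ITV. Above $c_*$, Theorem 1 shows that even P-admissible losses do so with positive limiting probability. Proposition 2 and Corollary 1 are proved in Appendix B.

## 5 Denser Graphs and Fewer Features

We now let $c$ grow with $n$. Below, $x$ and $y$ are independent uniform variables on $[0,1]$, representing the depths of $A$ and $Y$. The proofs are in Appendix C.

**Theorem 2** (Growing degree). *Fix $q$. If $c\to\infty$ and $c/\log n\to\gamma\in[0,\infty]$, then*

$$\lim_{n\to\infty}\Pi_n=\Pr\big(\gamma(x+y)<1\big)=\begin{cases}1&\gamma\le\frac12,\\ 1-\frac12(2-1/\gamma)^2&\frac12\le\gamma\le1,\\ 1/(2\gamma^2)&\gamma\ge1.\end{cases}$$

Theorems 1 and 2 together cover every edge density. The decline after $\gamma=\frac12$ occurs because the labels stop being fair.

A predictor often sees only a small share of the relevant variables. The next result covers this case.

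**Theorem 3** (Few features). *Suppose that $q\to0$, $qn\to\infty$ and $qn=n^{\mu+o(1)}$, and that $c/\log n\to\gamma\in(0,\infty)$. Then*

$$\lim_{n\to\infty}\Pi_n=\Pr\Big(\gamma(x+y)<1<\mu+\gamma\big(1+\min(x,y)\big)\Big).$$

This limit is one exactly when $1-\mu\le\gamma\le\frac12$. Such a density exists exactly when $\mu\ge\frac12$. At $\gamma=1$ the limit is $\frac12$, however slowly the number of features grows.

## 6 The Size of the Disparity

By Proposition 1, every graph counted by $\Pi_n$ is compatible with an ITV close to 1. Random tables give much smaller values. We show this with the variance form of the conditioning argument of Montanari (2008) and Barak, Raghavendra and Steurer (2011).

**Proposition 3.** *For all $n\ge2$, $c$, $q$ and $\delta>0$,*

$$\Pr(|\mathrm{ITV}|>\delta)\le\left(\frac{7}{qp^2\delta^2(n-1)}\right)^{1/5}.$$

*Proof.* Fix the graph and tables. For a set $S$ of nodes, let $R(S)$ be the covariance matrix of the residuals $V_i-\mathbb E(V_i\mid S)$. This matrix decreases in the positive semidefinite order as $S$ grows. Hence its Frobenius norm $\|R(S)\|$ decreases too.

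Regressing each residual on residual $j$, whose variance is at most $1/4$, gives

$$\operatorname{tr}R(S)-\operatorname{tr}R(S\cup\{j\})\ge4\sum_iR(S)_{ij}^2.$$

Let $S_q$ contain each of the $n$ nodes independently with probability $q$, and put $\tau(q)=\mathbf E\operatorname{tr}R(S_q)$. Column $j$ of $R(S)$ vanishes when $j\in S$, so

$$-\tau'(q)=\sum_j\mathbf E\big[\operatorname{tr}R(S_q\setminus\{j\})-\operatorname{tr}R(S_q\cup\{j\})\big]\ge4\,\mathbf E\|R(S_q)\|^2.$$

The right side is nonincreasing in $q$, and $0\le\tau\le n/4$. Integrating gives $\mathbf E\|R(S_q)\|^2\le n/(16q)$.

Now average over the model, whose nodes are exchangeable, and condition on $A,Y\notin S_q$. This yields

$$\mathbf E\,R(X)_{AY}^2\le\frac1{16qp^2(n-1)}.$$

Next, $P(A=1)$ is a convex combination of the entries of the table of $A$, with weights independent of those entries. Jensen's inequality gives $\mathbf E\,\mathrm{Var}(A)^{-1/2}\le\int_0^1(z(1-z))^{-1/2}dz=\pi$.

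By (1), $|\mathrm{ITV}|\le|R(X)_{AY}|/\mathrm{Var}(A)$. Hölder's inequality then gives $\mathbf E|\mathrm{ITV}|^{2/5}\le(\pi^4\,\mathbf E R(X)_{AY}^2)^{1/5}$. The result follows from Markov's inequality and $\pi^4/16<7$. ∎

For fixed $q$, the ITV is therefore $O(n^{-1/2})$ in probability, at every density.

## 7 Related Work

**Introduced unfairness.** Wang et al. (2019) observe that models trained on balanced data can still acquire a gender bias. Ashurst et al. (2022) give graphical conditions for such effects. Among their random six-node models satisfying (C2), 16% have ITV above 0.01 under P-admissible loss, and they report little sensitivity to size or density. Our model is an asymptotic analogue of that experiment, though not the same sampler. In it, density decides whether the criteria can hold at all, and the share of models above any fixed cutoff tends to zero.

**Random graphs and d-separation.** The closest work is by Feigenbaum et al. (2023), who study the same random graphs and random conditioning sets. For any given pair of nodes, they bound the probability of d-separation using paths of length two. For fixed $q$, their bound tends to zero only when $c/\sqrt n\to\infty$. For a random pair, Theorem 1 and monotonicity in $c$ show that $c\to\infty$ is necessary and sufficient. Theorem 1 also gives the exact limit at every constant degree. We know of no earlier determination of this limit or of its threshold. Results on typical faithfulness (Meek 1995; Boeken et al. 2024) instead keep the graph fixed.

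**Percolation.** Our graph model is due to Barak and Erdős (1984). Its directed paths have a transition near $c=\log n$ (Pittel and Tungol 2001; Blanchard et al. 2025), and Lemmas 5 and 6 below are elementary estimates of the same kind. We pass from trees to finite graphs by the standard sprinkling method, as used by Bollobás, Janson and Riordan (2007). Their theorem does not apply directly, because whether a path is open depends on its orientations and on descendants that lie off the path.

## 8 Discussion

**Limitations.** Our results are asymptotic and concern exactly optimal predictors. The roles of the variables are assigned at random. In practice, features are chosen for their relevance, and a sensitive attribute may have many direct effects, so Proposition 3 is not a guarantee for a deployed system. For zero-one loss, we locate the threshold of the graphical criterion, but do not determine how often random tables give positive ITV. Finally, total variation captures only one aspect of fairness.

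**Findings.**

- **Introduced unfairness has a critical connectivity.** Below it, graphical criteria almost always exclude an incentive. Above it, attributes far from the label can affect the predictions.
- **Predictions lose fairness before labels do.** For fixed $q$, the first happens at constant mean degree and the second at degree $\frac12\log n$.
- **The risk is not monotone in the number of features.** The threshold is lowest at an intermediate share of features.
- **A P-admissible loss does not move the threshold.**
- **Large audits need more than the graph.** The graphs counted by $\Pi_n$ typically carry a small disparity, but each is compatible with a nearly maximal one.

## References

Ashurst, C.; Carey, R.; Chiappa, S.; and Everitt, T. 2022. Why fair labels can yield unfair predictions: Graphical conditions for introduced unfairness. *AAAI*. arXiv:2202.10816.

Barak, A. B.; and Erdős, P. 1984. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods* 5.

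Barak, B.; Raghavendra, P.; and Steurer, D. 2011. Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Blanchard, G.; Curien, N.; Krause, K.; and Reisach, A. 2025. A phase transition in Erdős–Barak random graphs. arXiv:2512.05756.

Boeken, P.; Forré, P.; and Mooij, J. M. 2024. Are Bayesian networks typically faithful? arXiv:2410.16004.

Bollobás, B.; Janson, S.; and Riordan, O. 2007. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.

Everitt, T.; Carey, R.; Langlois, E.; Ortega, P. A.; and Legg, S. 2021. Agent incentives: A causal perspective. *AAAI*.

Feigenbaum, I.; et al. 2023. On the unlikelihood of d-separation. arXiv:2303.05628.

Geiger, D.; and Pearl, J. 1990. On the logic of causal models. *Uncertainty in Artificial Intelligence* 4.

van der Hofstad, R. 2024. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press.

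Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*.

Miller, J. W.; Goodman, R.; and Smyth, P. 1993. On loss functions which minimize to conditional expected values and posterior probabilities. *IEEE Trans. Information Theory* 39.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19.

Pittel, B.; and Tungol, R. 2001. A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms* 18.

Shachter, R. D. 1998. Bayes-ball: The rational pastime. *UAI*.

Verma, T.; and Pearl, J. 1988. Causal networks: Semantics and expressiveness. *UAI*.

Wang, T.; Zhao, J.; Yatskar, M.; Chang, K.-W.; and Ordonez, V. 2019. Balanced datasets are not enough. *ICCV*.

Zhang, J.; and Bareinboim, E. 2018. Fairness in decision-making: The causal explanation formula. *AAAI*.

## Appendix A: Proof of the Phase Transition

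### A.1 Clusters

Let $H=\mathrm{An}(X)\setminus X$. Openness of a walk is defined as for a path, at each occurrence of an interior node.

**Lemma 3.** *Distinct nodes joined by an open walk are joined by an open path. Consequently, being equal or joined by an open path is an equivalence relation on $H$.*

*Proof.* If a node $v$ occurs twice, delete the part of the walk between the two occurrences. We need only check $v$, and only if it is still interior.

If $v$ is now a non-collider, it was one at some occurrence, so $v\notin X$. Suppose that it is now a collider. Either its first occurrence was a collider, or the deleted part left $v$ along an outgoing edge. In the second case, acyclicity forces that part to reach a collider descended from $v$. In both cases $v\in\mathrm{An}(X)$. Repeating the deletion gives an open path.

A node of $H$ is allowed both as a collider and as a non-collider. So open walks can be concatenated there, which gives transitivity. ∎

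Call the equivalence classes *clusters*. A non-feature is *attached* to a cluster if it belongs to it or has an open path to one of its nodes. We use three consequences.

- If $A$ and $Y$ are attached to the same cluster, an open path joins them.
- Adding edges preserves open paths and can only enlarge $H$.
- An edge between two nodes of $H$ puts them in the same cluster.

### A.2 Dependence on the degree

**Lemma 4.** *If $c>c_*$, then $\liminf_{c'\uparrow c}\theta(c')\ge\theta(c)$. Also, $\theta(c)\to1$ as $c\to\infty$.*

*Proof.* Let $(u,d)$ be the largest fixed point for $c>c_*$. Then $U(0)>0$ and $D'(0)>0$, so $U+D>0$ on $[0,c]$.

Both components of $\Phi(\lambda u,\lambda d)$ vanish at $\lambda=0$ and are strictly concave in $\lambda\in[0,1]$. This is clear for the first. For the second, minus the second derivative is

$$U^2e^{-\lambda U}(\alpha-p+pe^{-\lambda D})+pD(2U+D)e^{-\lambda(U+D)},$$

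which is positive by (4). Fix $\lambda\in(0,1)$. By compactness, there is $\eta>0$ with $\Phi(\lambda u,\lambda d)\ge\lambda(u,d)+(\eta,\eta)$ on $[0,c]$.

Restricting this pair to $[0,c']$ lowers its integral $U$ by at most $c-c'$ and leaves its integral $D$ unchanged. So it is a subsolution for $c'$ whenever $c-c'\le\eta$. Apply (5), and let $c'\uparrow c$ and then $\lambda\uparrow1$.

For the second claim, fix $c_0>c_*$. The fixed point for $c_0$, extended by zero, is a subsolution for each $c>c_0$. Hence $D$ is bounded below on $[c_0,c]$ by a positive constant independent of $c$. It follows that $u\ge b$ and $U(s)\ge b(c-s)$ there, for some fixed $b>0$. Thus

$$1-\theta(c)=\frac1c\int_0^ce^{-U-D}\le\frac{c_0+1/b}{c}.\qquad∎$$

### A.3 Finite graphs

**Lemma 5.** *Given that two nodes have depths $x$ and $y$, a trek joins them with probability at most $(c+c^2)e^{c(x+y)}/n$.*

*Proof.* Between nodes of depths $z<x$, the expected number of directed paths is at most

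$$\sum_{j\ge0}n^j(c/n)^{j+1}\frac{(x-z)^j}{j!}=\frac cn\,e^{c(x-z)}.$$

A trek is a directed path, or a pair of directed paths that share only their starting node. The same count bounds the expected number of such pairs by $n(c/n)^2e^{c(x+y)}$. ∎

*Proof of Theorem 1.* Let $O$ be the event that an open path joins $A$ and $Y$. By Proposition 1 and Lemma 5, $\Pi_n=\Pr(O)+o(1)$. Given Lemmas 1, 2 and 4, it remains to show that $\Pr(O)\to\theta(c)^2$.

*Upper bound.* Let $\theta_r$ be the probability that the root of $\mathcal T$ starts an open path of length $r$. Then $\theta_r\downarrow\theta(c)$. This event is determined by the ball of radius $r$ and its descendants. In $\mathcal T$, these lie strictly inside the ball of radius $L$ with probability tending to one as $L\to\infty$. Whether they do so can be read from that ball.

Local convergence therefore shows that $A$ and $Y$ both start open paths of length $r$ with probability $\theta_r^2+o(1)$. Since their distance exceeds $r$ w.h.p., $\limsup\Pr(O)\le\theta_r^2$. Let $r\to\infty$.

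*Lower bound.* We may assume $c>c_*$. Fix $c'\in(c_*,c)$ and $0<\varepsilon<\theta(c')$. Generate $\mathcal G$ as the union of a graph $\mathcal G'$ with parameter $c'$ and independent *extra edges*, each present with probability at least $(c-c')/n$.

An infinite open path in the tree contains infinitely many nodes of $H$, namely the path neighbours of its colliders. They all lie in one cluster. So we can choose $r$ with the following property: in the tree for $c'$, with probability at least $\theta(c')-\varepsilon$, the root has an open path of length at most $r$ to an infinite cluster.

Fix $\delta>0$ and an integer $k>\log2/((c-c')\delta^2)$. Let $B$ be the union of the clusters of $\mathcal G'$ with at least $k$ nodes. Open paths, and membership of a cluster of size at least $k$, have finite witnesses. By local convergence, with probability at least $(\theta(c')-\varepsilon)^2-o(1)$, both $A$ and $Y$ have open paths of length at most $r$ to $B$ in $\mathcal G'$.

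There are at most $2^{n/k}$ ways to split the clusters in $B$ into two groups. If both groups have at least $\delta n$ nodes, no extra edge joins them with probability at most $e^{-(c-c')\delta^2n}$. By the choice of $k$, w.h.p. every such split is crossed by an extra edge.

The clusters of $\mathcal G$ partition $B$. Let $B^-$ consist of all parts but the largest, with ties broken at random. On the event just described, $|B^-|\le3\delta n$. Indeed, if some part has at least $\delta n$ nodes, the others have fewer than $\delta n$ in total. If none does and $|B|>3\delta n$, collecting parts one at a time gives an uncrossed split.

Finally, we show that $A$ and $Y$ are unlikely to be near $B^-$. Let $N_r(v)$ be the ball of radius $r$ in $\mathcal G'$. Comparison with a binomial branching process gives $K=\sup_n\mathbf E|N_r(v)|^2<\infty$.

Temporarily allow $A$ and $Y$ to be features, so that all nodes are exchangeable. By Cauchy–Schwarz,

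$$\Pr\big(N_r(A)\cap B^-\ne\emptyset,\ |B^-|\le3\delta n\big)\le\frac1n\,\mathbf E\Big(3\delta n\sum_v|N_r(v)|^2\Big)^{1/2}\le\sqrt{3\delta K}.$$

Conditioning on $A,Y\notin X$ multiplies this bound by at most $p^{-2}$. The same holds for $Y$. Since $B\setminus B^-$ lies in one cluster of $\mathcal G$,

$$\liminf\Pr(O)\ge(\theta(c')-\varepsilon)^2-2p^{-2}\sqrt{3\delta K}.$$

Let $\delta\to0$, then $\varepsilon\to0$, and then $c'\uparrow c$, using Lemma 4. ∎

## Appendix B: Proofs for the Critical Degree

*Proof of Proposition 2.* If $q=1/2$, then $p-\alpha(s)<0$ for $s>0$. So $\varphi(s)<1-s/2$ on $(0,c_*]$, and $c_*<2$.

For $q\to1$, substitute $z=\sqrt p\,s$. Then $\varphi_{zz}=(p-\alpha)\varphi$ and $\varphi_z(0)=-\sqrt p$. Since $q\le\alpha\le1$, the coefficient tends to $-1$ uniformly. Thus $\varphi\to\cos z$ locally uniformly, and $\sqrt p\,c_*\to\pi/2$.

For $q\to0$, we have $\varphi(s)\to e^{-s}$ locally uniformly, so $c_*\to\infty$. Variation of constants gives

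$$\varphi(s)=e^{-ps}-\int_0^s\sinh(p(s-z))\,\alpha(z)\varphi(z)\,dz.$$

Hence $0\le\varphi(s)\le e^{-ps}$ on $[0,c_*]$. Setting $s=c_*$ gives

$$\frac{2e^{-2pc_*}}q=\int_0^{c_*}\big(e^{-pz}-e^{pz-2pc_*}\big)\frac{\alpha(z)}q\,\varphi(z)\,dz.$$

The integrand tends to $e^{-z}$. Since $\alpha(z)\le qe^z$, it lies between 0 and $e^{(1-2p)z}$. By dominated convergence the integral tends to 1, so $2pc_*=\log(2/q)+o(1)$. The claim follows because $q\log q\to0$. ∎

*Proof of Corollary 1.* Both (C2) and (C3) imply (C1). Under (C1), the distance from $A$ to $Y$ is at most the length of the longest trek from $A$ plus that of the longest open path from $Y$. The first length is bounded in probability, by local convergence. For $c\le c_*$ so is the second, because $\theta_r\to0$. The distance tends to infinity in probability, so (C1) fails w.h.p.

Let $c>c_*$. When $(*)$ holds, take the path and legs from the proof of Proposition 1. The feature at the end of the first leg has a trek to $A$ and an open path to $Y$. So (C1) and (C2) hold with probability at least $\theta^2-o(1)$.

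If $A$ also has no parents, that trek is directed away from $A$, and (C3) holds. The root of $\mathcal T$ has no parents and starts an infinite open path with probability

$$\theta^\circ=\frac1c\int_0^ce^{-(c-s)}(1-e^{-D(s)})\,ds>0.$$

The upper-bound argument of Appendix A gives $\Pr(O,\ A\text{ has a parent})\le(\theta-\theta^\circ)\theta+o(1)$. So (C3) holds with probability at least $\theta^\circ\theta-o(1)$. ∎

## Appendix C: Proofs for Growing Degree

To *grow a set* from a node $v$, start with $\{v\}$ and a list of shallower nodes. Go through the list in order of decreasing depth, adding each node that has an edge into the current set. Every member has a directed path to $v$ within the set.

**Lemma 6.** *Suppose that $c/\log n\to\gamma\in(0,\infty)$.*

1. *If the list has at least $(\ell-o(1))n$ nodes and $0<a<\min(1,\gamma\ell)$, then w.h.p. the set reaches size $\lceil n^a\rceil$.*
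2. *If $A$ and $Y$ have depths $x,y>0$ with $\gamma(x+y)>1$, then w.h.p. a trek joins them.*

*Proof.* (1) Imagine that the list is unending. The waiting times between additions are then independent and geometric. At size $j$, the mean is $1/(1-(1-c/n)^j)\le1+n/(cj)$, and the variance is at most the square of the mean. The time to reach size $\lceil n^a\rceil$ thus has mean at most $(a/\gamma+o(1))n$ and variance $O(n^a+n^2/c^2)=o(n^2)$. Apply Chebyshev's inequality.

(2) Choose $\eta>0$ and $a,b\in(0,1)$ with $a<\gamma(x-\eta)$, $b<\gamma(y-\eta)$ and $a+b>1$. Using only nodes deeper than $\eta$, part (1) w.h.p. gives sets of sizes $\lceil n^a\rceil$ and $\lceil n^b\rceil$, grown from $A$ and $Y$. If they intersect, there is a trek.

Otherwise, each of the $(\eta+o(1))n$ shallower nodes independently has edges into both sets with probability at least $n^{a+b-2}/4$. Since $a+b>1$, w.h.p. some node does. This common ancestor gives a trek. ∎

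*Proof of Theorem 2.* Open paths are preserved when edges are added. By Theorem 1, an open path therefore joins $A$ and $Y$ w.h.p. whenever $c\to\infty$. By Lemmas 5 and 6 and dominated convergence, the probability of no trek tends to $\Pr(\gamma(x+y)<1)$ for finite $\gamma$. The case $\gamma=\infty$ follows by monotonicity. Apply Proposition 1. ∎

*Proof of Theorem 3.* As before, up to an event of vanishing probability, $A$ and $Y$ are joined by no trek exactly when $\gamma(x+y)<1$. Equality in either inequality of the theorem has probability zero.

If $(*)$ holds, the open path has a collider, and the first one leads to a feature. So a trek joins $A$ to some feature. By Lemma 5, the probability of this given $x$ is at most $q(c+c^2)e^{c(1+x)}$. This tends to zero if $\mu+\gamma(1+x)<1$. The same holds for $Y$, which proves the upper bound.

For the lower bound, fix $x,y\in(0,1)$ satisfying both inequalities. It suffices to find an open path w.h.p. Choose $0<b<\gamma\min(x,y)$ with $\mu+\gamma+b>1$, and note that $b<1/2$. The sums $a+\nu$ with $a\in[b,\gamma)$ and $\nu\in\{0\}\cup[0,\mu)$ cover $[b,\gamma+\mu)$. We may therefore choose such $a$ and $\nu$ with

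$$1-b<a+\nu<1.$$

Choose $\eta>0$ with $a<\gamma(1-\eta)$, and put $N=\lceil n^\nu\rceil$. W.h.p. at least $2N$ features are deeper than $1-\eta$.

Generate $\mathcal G$ as the union of a graph with parameter $c-1$ and independent extra edges of probability at least $1/n$. In the first graph, grow sets from $A$ and $Y$, stopping at size $\lceil n^b\rceil$. Then grow sets from $2N$ of these features, stopping at size $\lceil n^a\rceil$. Omit from every list $A$, $Y$, all features, and all members of earlier sets.

Only $o(n)$ nodes are omitted, since $q\to0$ and $a+\nu<1$. Each attempt examines only edges pointing into its own set, and these have not been examined before. By Lemma 6, each attempt fails with conditional probability $o(1)$, uniformly. By Markov's inequality, w.h.p. the attempts from $A$ and $Y$ succeed, as do at least $N$ of the others.

Remove the starting feature from each of $N$ successful sets, and call the results *blocks*. Each block has at least $n^a/2$ nodes and lies in $H$. Any two of its nodes are joined by an open walk whose only collider is the removed feature. So each block lies in one cluster.

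Extra edges join each pair of blocks independently with probability at least $1-\exp(-n^{2a-1}/4)$. If $\nu=0$ there is only one block. If $\nu>0$, then $2a+\nu>1$ makes this probability much larger than $\log N/N$, the Erdős–Rényi connectivity threshold. In both cases, w.h.p. all blocks lie in one cluster.

Finally, the set grown from $A$ has an extra edge to some block, except with probability at most $\exp(-n^{a+b+\nu-1}/2)=o(1)$. Follow a directed path backwards from $A$ within that set, and then cross the extra edge. This path has no colliders or features, whichever way the extra edge points. So $A$ is attached to the cluster, and the same holds for $Y$. An open path therefore joins them w.h.p. Dominated convergence and Proposition 1 complete the proof. ∎
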